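# Persuading a Receiver Whose Worldview Stays Simplistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential persuasion in the model of Senkov and Kerman (2024), where the sender and receiver care about different binary dimensions of the state. Our receiver replaces his belief by the product of its marginals after every message. The prior has full support, and the sender and receiver prefer action 1 with probabilities $p_0$ and $q_0<1/2$. The sender can obtain her first best in finitely many rounds if and only if $p_0<2q_0$. If $p_0>2q_0$, her loss vanishes exponentially in the number of rounds, and we find the exact exponent. When $q_0/p_0$ is bounded above by a constant below $1/2$, we also determine her gain up to constant factors at every horizon of at least two rounds. The advantage that naivete can give the receiver in one round is reversed when there are enough rounds.

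**Keywords:** Bayesian persuasion; correlation neglect; sequential disclosure; bounded memory

**JEL Classification:** D82, D83, D91

## 1 Introduction

In Senkov and Kerman (2024), a sender (she) faces a receiver (he) with a *simplistic worldview*: he treats the two dimensions of the state as independent. They show that this mistake can protect him from persuasion. However, the sender's message typically makes the dimensions dependent in the receiver's own posterior. Someone who cannot keep track of dependence will presumably simplify this posterior as well. What can the sender achieve if she speaks again?

In this paper, the sender has $T$ rounds. The receiver understands each signal and applies Bayes' rule to it, but carries only his marginal beliefs into the next round. We $(i)$ characterize the priors at which the sender can obtain her first best, $(ii)$ find the exact rate at which she approaches it otherwise, except at one boundary, and $(iii)$ determine the order of her gain at finite horizons, away from that boundary.

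Manipulation can be slow. Suppose the receiver puts a small probability $\varepsilon$ on the false value of each dimension. Then the sender can make him take the wrong action with probability of order $\min\{1,\varepsilon T^{1/3}\}$, and no more.

We also ask how much a receiver must remember to escape full manipulation. Within a class of receivers who remember linear statistics of their beliefs, he escapes if and only if he remembers the probability of at least one individual state.

### 1.1 Illustrative example

We use the numbers of Senkov and Kerman (2024). A project is sustainable $(S)$ or unsustainable $(U)$, and profitable $(P)$ or loss-making $(L)$. A company wants to continue exactly the profitable projects, while its consultant wants it to continue exactly the sustainable ones. With one report, the payoffs of the consultant and the company are $(0.95,0.6)$ if the company is rational and $(0.907,0.643)$ if it is naive.

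Now let the consultant write two reports. The first raises an alarm with probability $20/21$ in state $(U,L)$, and never in another state. After an alarm the project is terminated. Otherwise, the company's belief evolves as follows.

| | $(U,L)$ | $(U,P)$ | $(S,L)$ | $(S,P)$ |
|---|---|---|---|---|
| True prior | 0.25 | 0.10 | 0.35 | 0.30 |
| Simplified prior | 0.21 | 0.14 | 0.39 | 0.26 |
| Posterior without alarm | 0.0125 | 0.175 | 0.4875 | 0.325 |
| Simplified posterior | 0.09375 | 0.09375 | 0.40625 | 0.40625 |

The second report reveals whether the project is sustainable. The company regards this as irrelevant to profit, remains indifferent, and follows the consultant's advice. The payoffs are $(1,0.55)$. The company would have earned $0.6$ with no information at all.

Suppose instead that the project is sustainable with probability $0.9$ and profitable with probability $0.1$. Then no finite number of reports gives the consultant payoff 1. Her smallest loss from $T$ reports still vanishes, at an exponential rate of about $0.00064$ per report.

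### 1.2 Related literature

Our paper builds on Senkov and Kerman (2024), whose model is the case $T=1$, and relates to three strands of literature.

First, the updating rule comes from Loh and Phelan (2019), who show that agents who store only marginals may disagree forever when they observe common data. The same projection is used in approximate filtering (Boyen and Koller, 1998). In those papers the data are exogenous, whereas here a sender designs them.

Second, we contribute to non-Bayesian persuasion (de Clippel and Zhang, 2022). Azrieli and Das (2025) identify environments in which the sender gains from several rounds, and point out that her optimal payoff is hard to compute. Kobayashi (2025) and Yang and Yang (2026) show that, under regularity conditions, timing is irrelevant in all environments exactly when updating is divisible in the sense of Cripps (2018). These results concern whether additional rounds matter. For our updating rule, we give matching upper and lower bounds on how much they are worth.

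Third, Levy, Moreno de Barreda, and Razin (2022) prove that a receiver who neglects correlation between *messages* is fully manipulable. This is the closest antecedent of Proposition 4. Their sender can correlate messages freely given the state. Our receiver knows the true distribution of each message given the state and the history, so the sender can exploit only what he forgets about the state itself. Giordano (2026) obtains strong manipulation of agents who are told only some statistics of the signal.

Our proofs borrow proportional betting from Kelly (1956), the change of measure behind the Chernoff–Stein lemma (Cover and Thomas, 2006), Doob's $h$-transform, and the martingale variation argument of Aumann and Maschler (1995). The separation step in Proposition 2 resembles the quasiconcave envelope of Lipnowski and Ravid (2020).

## 2 Preliminaries

### 2.1 The model

The states are $\omega_{k\ell}=(\sigma_k,\rho_\ell)$ with $k,\ell\in\{0,1\}$. The receiver chooses $a\in\{0,1\}$. In state $\omega_{k\ell}$ the sender gets 1 if $a=k$, the receiver gets 1 if $a=\ell$, and each gets 0 otherwise.

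Payoffs are evaluated under the true prior $\mu$, which has full support. Let $p_0=\mu(\sigma_1)$ and $q_0=\mu(\rho_1)$, and assume $q_0<1/2$. For a general belief $\nu$, we write $(p,q)$ for the corresponding marginals and $\hat\nu$ for the product of its marginals.

A *signal* maps states to distributions over a finite set of messages. The sender commits to a *$T$-round plan*, which selects a signal after each history of fewer than $T$ messages. She can *stop* early by using uninformative signals.

The receiver starts from $\hat\mu$. In each round he observes the signal and its message, computes the Bayesian posterior $\nu$ from his current belief, and retains $\hat\nu$. As in Azrieli and Das (2025), he draws no inference from the choice of signal, which depends only on messages he has already seen. After round $T$ he chooses 1 if $q>1/2$ and 0 if $q<1/2$. If indifferent, he follows the sender's recommendation, which is a function of the history. Senkov and Kerman break ties toward action 1; the two conventions give the same value for $T=1$.

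Let $V_T$ be the supremum of the sender's payoff over $T$-round plans. Her difficulty lies in state $\omega_{10}$, where she wants the receiver to abandon a correct default action. We therefore define her *gain* $G_T\in[0,\infty]$ by
$$V_T=1-\mu_{10}e^{-G_T}.$$

### 2.2 Benchmark

Against a rational receiver, any plan is equivalent to a single signal, as in Kamenica and Gentzkow (2011). By Proposition 1 of Senkov and Kerman (2024), the sender and receiver then obtain
$$V^*=1-(\mu_{10}-\mu_{11})^+,\qquad U^*=\mu_{00}+\mu_{11}+(\mu_{10}-\mu_{11})^+.$$
Let $c=\hat\mu_{11}-\mu_{11}=\mu_{01}-\hat\mu_{01}$. Their Proposition 3 shows that with one round, naivete benefits the receiver if $c<0$ and weakly harms him if $c>0$.

## 3 Optimal persuasion when the receiver stays naive

The alarm in the example remains effective when it is repeated.

**Lemma 1.** *Let the receiver's marginals be $(p,q)\in(0,1)^2$. Suppose the sender announces $\omega_{00}$ with probability $\theta$ when it occurs and is silent otherwise. Silence multiplies both marginals by $1/(1-\theta(1-p)(1-q))$. If $\theta=1$, the new marginals satisfy $1-p'=(1-p)q'$.*

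Simplifying restores probability to the state that was just excluded, so the sender can exclude it again. This raises $q$ while leaving $q/p$ fixed. The same ratio determines whether any plan can achieve the first best.

**Proposition 1.** *Some plan with finitely many rounds gives the sender payoff 1 if and only if $p_0<2q_0$.*

Against a rational receiver, the sender obtains payoff 1 when $\mu_{11}\ge\mu_{10}$. The condition $p_0<2q_0$ says that *some* full-support prior with the true marginals satisfies this inequality. Thus, for the purpose of persuading with certainty, it is as if she could choose the correlation.

We now turn to $p_0>2q_0$. Let $\mathrm{KL}(\cdot\|\cdot)$ be the relative entropy between Bernoulli distributions, in natural logarithms. For $p>q$, define
$$I(p,q)=\min\left\{\mathrm{KL}\Big(q\,\Big\|\,\frac qp\Big),\ \mathrm{KL}\Big(1-p\,\Big\|\,\frac{1-p}{1-q}\Big)\right\}.$$
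Let $\mathcal R$ be the convex hull of the four points
$$(p_0,q_0),\qquad \Big(1,\frac{q_0}{p_0}\Big),\qquad (1,0),\qquad \Big(\frac{p_0-2q_0}{1-2q_0},0\Big).$$

**Proposition 2.** *If $p_0>2q_0$, then*
$$\lim_{T\to\infty}-\frac1T\log(1-V_T)=I^*\equiv\max_{\mathcal R}I\in(0,\infty).$$
*If $1-p_0=q_0\le1/4$, the maximum is attained at $(p_0,q_0)$.*

The intuition is as follows. The sender can split the receiver's belief into the most positively and the most negatively dependent distributions with the same marginals. He forgets such a message entirely. His forecast of it is therefore wrong in the same way in every round, and $I$ is the relative entropy of this forecast from the truth in state $\omega_{10}$. By attaching a small change in the marginals to the message, the sender makes a bet that he considers fair but that is favorable to her. Before betting, she can move him to the best point of $\mathcal R$ without risk. The proposition shows that no plan achieves a better exponent.

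The exponent says little about short horizons. To describe those, let
$$x=1-p_0,\qquad y=q_0/p_0,\qquad \kappa=xy\min\{x,y\}.$$

**Proposition 3.** *For each $\bar y\in(0,1/2)$ there is a constant $C$ such that, for every prior with $y\le\bar y$ and every $T\ge2$,*
$$\frac{H_T}{C}\le G_T\le CH_T,\qquad\text{where}\quad H_T=y+\min\left\{y\sqrt T,\ (\kappa T)^{1/3}\right\}+\kappa T.$$

The plans behind the lower bound give the sender her preferred action with certainty outside $\omega_{10}$. The upper bound holds even if she cares only about $\omega_{10}$. Hence the highest probability of persuasion in that state is of order $\min\{1,H_T\}$.

If $x$ is bounded away from zero, this order is $\min\{1,y\sqrt T\}$. If $x$ and $y$ are both of order $\varepsilon$, it is $\min\{1,\varepsilon T^{1/3}\}$. Knowing the sender's dimension therefore protects the receiver, although that dimension does not enter his payoff.

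## 4 Receivers who remember more

In this section only, $\Omega$ is any finite set with at least two states. The receiver remembers the expectations of the functions in a linear space $\mathcal F\subseteq\mathbb R^\Omega$ that contains the constants. From a posterior $\nu$ he rebuilds a belief $\hat\nu$ that depends only on these expectations and reproduces them. On full-support beliefs, the map $\nu\mapsto\hat\nu$ is assumed to be continuous and to preserve full support. He starts from $\hat\mu$, where $\mu$ has full support.

Call him *fully manipulable* if, for all full-support beliefs $(\nu^\omega)_{\omega\in\Omega}$ and all $\varepsilon>0$, some plan leaves him with belief $\widehat{\nu^\omega}$ with probability at least $1-\varepsilon$ in each state $\omega$.

**Proposition 4.** *Such a receiver is fully manipulable if and only if $\mathcal F$ contains the indicator of no single state. In that case, for fixed target beliefs, the error probability can be made exponentially small in $T$.*

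For example, suppose there are $n\ge2$ binary dimensions. The receiver remembers the joint distribution of every $n-1$ of them and rebuilds by maximum entropy. The $\pm1$-valued parity function is orthogonal to $\mathcal F$ but to no indicator of a state, so he is fully manipulable. Note also that the proposition allows $\hat\mu=\mu$. A misspecified prior is not needed.

## 5 Welfare implications of staying naive

We return to the model of Section 2.

**Proposition 5.**

*(i) Suppose $\mu_{10}>\mu_{11}$ and $c>-(2^{T-1}-1)\mu_{01}$. Then $V_T>V^*$. Every plan that gives the sender more than $V^*$ gives the receiver less than $U^*=1-q_0$, his payoff without any information.*

*(ii) For every prior, $V_T\to1$. Along any plans whose payoff to the sender tends to 1, the receiver's payoff tends to $U^*-(\mu_{10}-\mu_{11})^+$.*

For $T=1$, the condition on $c$ is the condition $c>0$ of Senkov and Kerman. It weakens exponentially with $T$, and in the example it holds at $T=2$. By part $(ii)$, the sign of $c$ plays no role in the limit: naivete never benefits the receiver, and it harms him exactly when $\mu_{10}>\mu_{11}$.

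## 6 Conclusion

A simplistic worldview can protect a receiver who hears one message. If he also simplifies his posteriors, the sender approaches her first best, and the marginals of the prior determine how quickly. A receiver who is nearly sure of the truth resists for a number of rounds that is polynomial in the inverse of his doubt. We have not determined the exact rate at $p_0=2q_0$, or for the general receivers of Section 4.

## Appendix A Proofs

Suppose the receiver's belief is proportional to a vector $\nu$. A signal amounts to a decomposition $\nu=\sum_j\nu^j$ into nonnegative *pieces*. Message $j$ has probability $\nu^j_\omega/\nu_\omega$ in state $\omega$ and induces a posterior proportional to $\nu^j$. In the model of Section 2 the receiver always assigns positive probability to the true state, so updating is well defined.

**Proof of Lemma 1.** Silence removes mass $\theta(1-p)(1-q)$ from $\omega_{00}$ and none from the events $\sigma_1$ and $\rho_1$. If $\theta=1$, the remaining mass of $\sigma_0$ is $(1-p)q$. Normalizing gives both claims. ∎

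**Proof of Proposition 1.** Suppose $p_0<2q_0$. Repeat the signal of Lemma 1 with $\theta=1$, stopping if $\omega_{00}$ is announced. If $q$ stayed below $1/2$ forever, $1-p$ would at least halve in each round. Then $q=pq_0/p_0$ would tend to $q_0/p_0>1/2$, a contradiction. In the first round that would give $q\ge1/2$, choose $\theta$ so that $q=1/2$. Then reveal $\sigma$. The receiver remains indifferent and follows the recommendation.

Now suppose $p_0\ge2q_0$ and fix a plan. Call a history *bad* if it is possible in $\omega_{10}$ and its belief satisfies $p>2q$ or $0<p=2q<1$. The empty history is bad. To extend a bad history, consider the linear function $\nu_{10}-\nu_{11}-2\nu_{01}$, which equals $p-2q$ on beliefs.

If it is positive on some piece, that piece has $\nu_{10}>0$ and gives a bad extension. Otherwise it vanishes on every piece, and $0<p=2q<1$. Some piece then has $\nu_{01}>0$, hence $\nu_{10}>0$, and it gives $0<p'=2q'<1$. So there is a bad history of length $T$. After it, $q<1/2$ and the receiver chooses 0. ∎

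### Coordinates and signals

For a belief with $p>q$, let
$$s=\frac{1-p}{p-q},\qquad r=\frac{q}{p-q},\qquad m=\min\{s,r\}.$$
This change of coordinates is projective, so it preserves segments. The prior has coordinates $(s_0,r_0)$, and $p_0>2q_0$ means $r_0<1$. Also,
$$\mathcal R=\{(s,r)\ge0:\ r\le r_0,\ s\le s_0(1-r)/(1-r_0)\}.$$
Since $q=r/(1+s+r)$, the receiver chooses 1 if $r>1+s$ and 0 if $r<1+s$.

Scaled so that $\nu_{10}-\nu_{01}=1$, the vector $(\nu_{00},\nu_{01},\nu_{10},\nu_{11})$ equals
$$\langle s,r,u\rangle\equiv(s-u,\ u,\ 1+u,\ r-u)$$
for some $u\in[0,m]$. Without a subscript or prime, $u$ will denote the value for the product belief:
$$u=\frac{sr}{1+s+r},\qquad 1+u=\frac{(1+s)(1+r)}{1+s+r},\qquad \frac{s-u}{1+u}=\frac{s}{1+r},\qquad\frac{r-u}{1+u}=\frac r{1+s}.\tag{1}$$

Let $\gamma(t)=\log(1+t)/t$, with $\gamma(0)=1$. This function is decreasing and Lipschitz on $[0,\infty)$. By substitution, the two terms defining $I$ are $\log(1+u)-u\gamma(s)$ and $\log(1+u)-u\gamma(r)$. Hence, as a function of $(s,r)$,
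$$I=\log(1+u)-u\gamma(m).\tag{2}$$
It is continuous and symmetric, and it is positive exactly when $s,r>0$.

We write $\mathbb P$ and $\mathbb E$ for probability and expectation in state $\omega_{10}$. One-step expectations are conditional on the history. Call a plan *safe* if it gives the sender her preferred action with certainty in the other three states. Then
$$\sup_{\text{safe plans}}\big(-\log\mathbb P(a=0)\big)\ \le\ G_T\ \le\ \sup_{\text{all plans}}\big(-\log\mathbb P(a=0)\big).\tag{3}$$

We use four signals.

**(S1)** Split off $(\theta,0,0,0)$, where $\theta\le s-u$. After this piece, stop with action 0. The remainder has coordinates $(s-\theta,r)$.

**(S2)** If $r<1$, split off $(0,0,\theta,\theta)$, where $\theta\le r-u$. After this piece, stop and recommend action 1. The remainder has coordinates $(s,r-\theta)/(1-\theta)$.

**(S3)** Reveal whether the state is $\omega_{11}$, and stop. At any belief with $p>q$, this gives action 1 in $\omega_{11}$ and action 0 elsewhere.

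**(S4)** If $s,r>0$, *bet* with stake $b\in[0,r]$ and parameter $\eta\in(0,1)$. Put
$$w_+=\frac um,\qquad w_-=1-w_+,\qquad u_+=m,\qquad u_-=0,\qquad \lambda_\pm=\frac{1+u_\pm}{1+u}.$$
The pieces are $w_\pm\langle s,\,r-b+b_\pm,\,u_\pm\rangle$, where $b_\pm=b\lambda_\pm^\eta/\sum_jw_j\lambda_j^\eta$. They sum to $\langle s,r,u\rangle$, and they are nonnegative because $b_+\ge b$.

In a bet, message $-$ is impossible in $\omega_{01}$, and $\mathbb P(\pm)=w_\pm\lambda_\pm$. If $b>0$ and $b'$ is the realized value of $b_\pm$, then
$$\mathbb E\big[(b/b')^{1/\eta-1}\big]=\Gamma_\eta\equiv\Big(\sum_jw_j\lambda_j^\eta\Big)^{1/\eta}.\tag{4}$$
By (2), $\Gamma_\eta\to\exp(\sum_jw_j\log\lambda_j)=e^{-I}$ as $\eta\to0$, uniformly on compact subsets of $(0,\infty)^2$.

**Lemma A1.** *The function $I$ is (i) nondecreasing in $r$ on $\{r\le1\}$, (ii) nonincreasing in $s$ on $\{s\ge1+r\}$, and (iii) quasiconcave on $\{r\le1,\ s\le1+r\}$.*

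*Proof.* By continuity we may assume $s,r>0$. The midpoint and trapezoid bounds for $\int_0^t dv/(1+v)$ give
$$\frac{2}{2+t}\le\gamma(t)\le\frac{2+t}{2+2t}.$$

(i) We have $0<\partial_ru<u/r$. If $r\le1$, then $u\le s/(2+s)$, so $1/(1+u)\ge\gamma(s)$. Hence $\log(1+u)-u\gamma(s)$ is nondecreasing in $r$. The derivative of $\log(1+u)-u\gamma(r)$ is
$$\partial_ru\Big(\frac1{1+u}-\gamma(r)\Big)-u\gamma'(r).$$
It is positive if the bracket is nonnegative. Otherwise it is at least $\frac ur\big(\frac1{1+u}-\frac1{1+r}\big)>0$, since $(r\gamma(r))'=1/(1+r)$.

(ii) Here $m=r$ and $u\ge r/2$, so $1/(1+u)\le\gamma(r)$. Moreover, $u$ increases with $s$.

(iii) In the original coordinates, the domain is $\{p\ge1/2,\ q\le p/2\}$ and $I=\min\{J(q,1-p),J(1-p,q)\}$, where
$$J(\xi,\chi)=(1-\xi)L+\log(1-\chi),\qquad L=-\log(1-t),\qquad t=\frac{\chi}{1-\xi}.$$
In both terms, $\xi\le1/2$ and $t\le2/3$. We have
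$$J_\xi=\frac t{1-t}-L>0,\qquad J_\chi=\frac{t\xi}{(1-t)(1-\chi)}.$$
The second derivative in direction $(d_1,d_2)$ is
$$\frac{(td_1+d_2)^2}{(1-t)^2(1-\xi)}-\frac{d_2^2}{(1-\chi)^2}.$$
In the direction $(-J_\chi/J_\xi,1)$, which is tangent to the level curve, this equals
$$\frac{\xi(\xi h^2-2h+1)}{(1-\xi)(1-\chi)^2},\qquad\text{where}\quad h=\frac{tL}{t-(1-t)L}.$$
The denominator of $h$ is $\sum_{j\ge2}t^j/(j(j-1))\in[t^2/2,t^2]$, and $1\le L/t\le\frac32\log3$. Thus $1\le h\le3.3$, which gives $\xi h^2-2h+1\le h^2/2-2h+1<0$. So $J$ has no interior minimum on any segment of the domain, and is quasiconcave there. A minimum of quasiconcave functions is quasiconcave. ∎

The next lemma gives both upper bounds on the sender's gain.

**Lemma A2.** *Let $\alpha>0$ and $\beta\ge1$ satisfy $z_0\equiv1-\alpha s_0-\beta r_0>0$. Let $\mathcal D=\{(s,r)\ge0:\alpha s+\beta r<1\}$. Every $T$-round plan satisfies:*

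*(i) $1/\mathbb P(a=0)\le1+(1+K)^T(z_0^{-2}-1)$, where $K=2/\big(\beta\max\{1,\alpha\}\max\{\alpha,\beta\}\big)$.*

*(ii) $-\log\mathbb P(a=0)\le T\sup_{\mathcal D}I+C\sqrt T$, where $C$ depends only on $\alpha$, $\beta$ and the prior.*

*Proof.* Put $z=1-\alpha s-\beta r$ on $\mathcal D$, and $z=0$ at all other beliefs. If $z>0$, then $r<1$ and the receiver chooses 0.

(i) Consider a round that starts in $\mathcal D$, with posterior $\nu'$ before simplification. Let
$$D=\frac{\nu'_{01}}{\nu'_{10}},\qquad N=\frac{\alpha(\nu'_{00}+\nu'_{01})+\beta(\nu'_{01}+\nu'_{11})}{\nu'_{10}},\qquad d=\frac u{1+u}.$$
Bayes' rule gives $\mathbb E[\nu'_\omega/\nu'_{10}]\le\nu_\omega/\nu_{10}$ for each $\omega$. Hence $\mathbb ED\le d$ and $\mathbb EN\le(1-z)(1-d)$.

Let $\delta=1/\max\{\alpha,\beta\}\le1$ and $\tilde D=\min\{D,\delta\}$. We claim that
$$z'(1-\tilde D)\ge1-\tilde D-N.$$
If $D<\delta$, the left side equals $(1-D-N)^+$. If $D\ge\delta$, then $N\ge1$ and the right side is negative.

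Since $1-d\le\mathbb E(1-\tilde D)$, taking expectations gives $\mathbb E[z'(1-\tilde D)]\ge z\,\mathbb E(1-\tilde D)$. Also $\operatorname{Var}\tilde D\le\delta d$ and $d/(1-d)^2=u(1+u)\le2u$. By Cauchy–Schwarz,
$$\mathbb E[z'^2]\ \ge\ \frac{z^2}{1+\operatorname{Var}\tilde D/(1-\mathbb E\tilde D)^2}\ \ge\ \frac{z^2}{1+2\delta u}.$$
Moreover, $u\le r\min\{1,s\}\le(1-z^2)/(\beta\max\{1,\alpha\})$. Therefore
$$\mathbb E[z'^2]\ge\phi(z^2),\qquad\text{where}\quad\phi(t)=\frac t{1+K(1-t)}.$$
This also holds when $z=0$. The function $\phi$ is increasing and convex on $[0,1]$, and $1/\phi(t)-1=(1+K)(1/t-1)$. Jensen's inequality and induction give $1/\mathbb E[z_T^2]-1\le(1+K)^T(z_0^{-2}-1)$. Finally, $\mathbb P(a=0)\ge\mathbb E[z_T^2]$.

(ii) Consider the linear function
$$\Lambda(\nu)=\nu_{10}-\nu_{01}-\alpha(\nu_{00}+\nu_{01})-\beta(\nu_{01}+\nu_{11}).$$
In a round that starts in $\mathcal D$, the pieces of $\langle s,r,u\rangle$ with $\Lambda>0$ have the form $w_j\langle s_j,r_j,u_j\rangle$, with $w_j>0$ and $(s_j,r_j)\in\mathcal D$. On such a piece $\Lambda=w_jz_j$, so linearity gives $\sum_jw_jz_j\ge z$.

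Define a law $\mathbb Q$ on histories by choosing among these pieces with probabilities proportional to $w_jz_j$. Under $\mathbb Q$ the belief stays in $\mathcal D$. Primes refer to the chosen piece, so $u'$ is its value before simplification. We have $\mathbb Q(j)\le w_jz_j/z$ and $\mathbb P(j)=w_j(1+u_j)/(1+u)$. Jensen's inequality and $z_T\le1$ give
$$-\log\mathbb P(a=0)\ \le\ \mathbb E_{\mathbb Q}\log\frac{d\mathbb Q}{d\mathbb P}\ \le\ -\log z_0+\mathbb E_{\mathbb Q}\sum_{\text{rounds}}\log\frac{1+u}{1+u'}.\tag{5}$$
The bound on $\mathbb Q(j)$ also gives, coordinate by coordinate,
$$\mathbb E_{\mathbb Q}\big[\langle s',r',u'\rangle/z'\big]\le\langle s,r,u\rangle/z.\tag{6}$$
Thus $(1+s)/z$, $(1+r)/z$ and $1/z=1+(\alpha s+\beta r)/z$ are $\mathbb Q$-supermartingales, each at least 1.

Let $W$ be any of them and let $X=W'/W$. Since $\mathbb E_{\mathbb Q}X\le1$ and $-\log X\ge1-X+\frac12((1-X)^+)^2$,
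$$\big(\mathbb E_{\mathbb Q}|X-1|\big)^2\le\big(2\,\mathbb E_{\mathbb Q}(1-X)^+\big)^2\le8\,\mathbb E_{\mathbb Q}[-\log X].$$
The expected sum of the right side over all rounds is at most $8\log W_0$. Let $\zeta$ be the sum of the three conditional expectations $\mathbb E_{\mathbb Q}|X-1|$ in a given round. By Cauchy–Schwarz, the expected sum of $\zeta$ over all rounds is at most $C\sqrt T$.

The set $\mathcal D$ is bounded, and
$$s'-s=(1+s')\Big(1-\frac z{z'}\Big)+(1+s)\Big(\frac{(1+s')/z'}{(1+s)/z}-1\Big).$$
Hence $\mathbb E_{\mathbb Q}|s'-s|\le C\zeta$, and likewise for $r$ and therefore for $m$. The last coordinate of (6) gives $\mathbb E_{\mathbb Q}[r'-u']\le r-u+C\zeta$, so $\mathbb E_{\mathbb Q}u'\ge u-C\zeta$. Since $u'\le m'$,
$$\mathbb E_{\mathbb Q}\log(1+u')\ \ge\ \mathbb E_{\mathbb Q}[u'\gamma(m')]\ \ge\ u\gamma(m)-C\zeta.$$
By (2), each round contributes at most $I(s,r)+C\zeta$ to (5) in conditional expectation. Summing proves the claim. ∎

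**Proof of Proposition 2.** It suffices to show that $G_T/T\to I^*$.

*Upper bound.* Fix $\bar I>I^*$. By Lemma A1(iii), the set $\mathcal S=\{r\le1,\ s\le1+r,\ I\ge\bar I\}$ is compact and convex, possibly empty. Let
$$\mathcal K=\operatorname{conv}\big(\mathcal S\cup\{(0,1)\}\big)+\mathbb R^2_+.$$
By Lemma A1(ii), $\mathcal K$ contains every point with $r\le1$ and $I\ge\bar I$.

Suppose $(s_0,r_0)\in\mathcal K$. Since $r_0<1$, we have $(s_0,r_0)\ge\theta(0,1)+(1-\theta)(s,r)$ for some $\theta\in[0,1)$ and $(s,r)\in\mathcal S$. Then $r\le r_0$ and
$$s\le\frac{s_0}{1-\theta}\le\frac{s_0(1-r)}{1-r_0}.$$
So $(s,r)\in\mathcal R$, which contradicts $\bar I>I^*$.

Hence $(s_0,r_0)$ can be strictly separated from the closed convex set $\mathcal K$. That is, there are $\alpha,\beta\ge0$ with $\alpha s_0+\beta r_0<1$ and $\alpha s+\beta r\ge1$ on $\mathcal K$. As $(0,1)\in\mathcal K$, we have $\beta\ge1$. Increasing $\alpha$ slightly makes it positive. The resulting set $\mathcal D$ misses $\mathcal K$, so $\sup_{\mathcal D}I\le\bar I$. Lemma A2(ii) and (3) give $\limsup G_T/T\le\bar I$.

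*Lower bound.* Let $(s_1,r_1)$ maximize $I$ on $\mathcal R$. Both coordinates are positive. Fix $\varepsilon\in(0,I^*/2)$. By Lemma A1(i) and continuity, there are $f\in(0,r_1)$ and $g>1$ such that $I(s_1,\cdot)\ge I^*-\varepsilon$ on $[f,g]$. Choose $\eta$ so that $\Gamma_\eta\le e^{-I^*+2\varepsilon}$ on this segment. The plan has four stages.

1. Use (S2), which preserves $s/(1-r)$, to lower $r$ to $r_1$. Then use (S1) to lower $s$ to $s_1$. By (1), the permitted steps are bounded away from zero along this path, so the number of rounds is bounded.

2. Bet with stake 0 until message $-$ occurs, which rules out $\omega_{01}$. We have
$$\mathbb P(+)\,e^{I^*}=w_+(1+m)^{w_-}\le w_++uw_-\le1.$$
So this stage lasts more than $n$ rounds with probability at most $e^{-nI^*}$.

3. Bet with stake $r-f$ until $r\ge g$. By (4) and Markov's inequality, this stage lasts more than $n$ rounds with probability at most
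$$\Big(\frac{g-f}{r_1-f}\Big)^{1/\eta-1}e^{-n(I^*-2\varepsilon)}.$$

4. Apply (S1) with $\theta=s-u$, at least once, until $r>1+s$, and stop. Each application keeps $r\ge g$ and replaces $s$ by $u=qs$, which is at most $s/2$ while $r\le1+s$. So the number of rounds is bounded.

If round $T$ arrives before the plan has stopped, use (S3) in that round. When stage 4 is completed, the true state is $\omega_{10}$ or $\omega_{11}$ and the action is 1. The plan is therefore safe. It fails only if stages 2 and 3 together last more than $T-C$ rounds, for a constant $C$. This has probability $O(Te^{-T(I^*-2\varepsilon)})$, so (3) gives $\liminf G_T/T\ge I^*-2\varepsilon$.

*The special case.* If $1-p_0=q_0\le1/4$, then $s_0=r_0\le1/2$ and $\mathcal R\subseteq\{s+r\le2s_0\}$. By Lemma A1(i), $I$ attains its maximum over this triangle on the edge $s+r=2s_0$. By symmetry and Lemma A1(iii), it does so at the midpoint $(s_0,r_0)$. ∎

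**Lemma A3.** *Suppose the history rules out $\omega_{01}$ and the belief is $(s_1,r_1)\in(0,1]^2$. Let $\kappa_1=s_1r_1\min\{s_1,r_1\}$. There is a safe continuation with $n+1$ rounds for which $\mathbb P(a=0)\le2e^{-n\kappa_1/576}$.*

*Proof.* Bet with $\eta=1/2$ and stake $r-r_1/2$ until $r\ge2$, for at most $n$ rounds. Write $r=r_1(1+M)/2$, so that initially $M=1$. While $r<2$, we have $u/(1+u)\ge sr/6$ and $m-u\ge m/4$ by (1). Hence
$$1-\Gamma_{1/2}=w_+w_-\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2=\frac{u(m-u)}{(1+u)(1+\sqrt{1+m})^2}\ge\frac{srm}{144}\ge\frac{\kappa_1(1+M)}{576}.$$
By (4), $\mathbb E[1+1/M']\le(1-\kappa_1/576)(1+1/M)$. So $r$ stays below 2 for all $n$ rounds with probability at most $2e^{-n\kappa_1/576}$. In that event use (S3). Otherwise use (S1) with $\theta=s-u$ and stop. Its remainder rules out $\omega_{00}$ and has first coordinate $u<1\le r-1$, so the action is 1. ∎

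**Proof of Proposition 3.** Let $B=\min\{y\sqrt T,(\kappa T)^{1/3}\}$. We have $r_0=y/(1-y)\in[y,2y]$ and $s_0=x/((1-x)(1-y))\ge x$. If $x\le1/2$, then also $s_0\le4x$. Below, $C$ denotes constants that depend only on $\bar y$.

*Upper bound.* Put $\bar r=\bar y/(1-\bar y)$ and $\varepsilon=1-\bar r$. For $\theta\in[r_0,\bar r]$, apply Lemma A2(i) with $\alpha=\varepsilon\theta/s_0$ and $\beta=\theta/r_0$. Then $z_0=1-(1+\varepsilon)\theta\ge\varepsilon^2$, so $z_0^{-2}-1\le C\theta$. Also,
$$K\le\min\Big\{\frac{2r_0^2}{\theta^2},\ \frac{2s_0r_0\min\{s_0,r_0\}}{\varepsilon^2\theta^3}\Big\}\le C\min\Big\{\frac{y^2}{\theta^2},\ \frac\kappa{\theta^3}\Big\},$$
where for $x>1/2$ the last step uses $y^2\le2\kappa$. By (3), $G_T\le\log(1+C\theta e^{KT})$.

If $B\le\bar r$, take $\theta=\max\{r_0,B\}$. Then $KT\le C$, so $G_T\le C(y+B)$. If $B>\bar r$, take $\theta=\bar r$. Then $G_T\le C(1+\kappa T)\le C\kappa T$, because $\kappa T>\bar r^3$.

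*Lower bound.* In round 1, use (S1) to reach $s=\min\{s_0,1\}\ge x$, with $r=r_0$. One safe continuation is to use (S2) with $\theta=r-u$ and stop. It succeeds in $\omega_{10}$ with probability $r/(1+s)\ge y/2$. Hence $G_T\ge y/2$ for all $T\ge2$.

**Case (a): $\kappa T>10^5$.** Let $n=\lfloor T/2\rfloor-1\ge T/3$. After round 1, bet with stake 0 until message $-$ occurs, for at most $n$ rounds. In each round, $\mathbb P(-)=1/(1+\max\{s,r\})\ge1/2$. Apply Lemma A3 if $-$ occurs, and (S3) otherwise. This plan is safe, and
$$\mathbb P(a=0)\le2^{-n}+2e^{-n\kappa/576}\le3e^{-\kappa T/1728}\le e^{-\kappa T/2000}.$$
Since $H_T\le3\kappa T$, the bound follows.

**Case (b): $\kappa T\le10^5$.** Since $\kappa\le y^2$, we have $\kappa T\le CB$. Put $\theta=B/100<1/2$, so that $H_T\le y+C\theta$. If $\theta\le y$, the bound $G_T\ge y/2$ suffices.

Otherwise $T>10^4$. Let $s_1=\min\{1,x/(2\theta)\}$ and $r_1=y/(2\theta)<1/2$. In round 2, split off the piece $\theta(1+u)\langle s_1,r_1,0\rangle$. This is feasible by (1), because $\theta s_1\le s/(1+r)$ and $\theta r_1\le r/(1+s)$. The remainder has $p>q$, because $(1-\theta)(1+u)>u$, and we follow it by (S3).

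The piece has probability $\theta$ in $\omega_{10}$ and rules out $\omega_{01}$. It satisfies
$$\kappa_1\ge\min\Big\{\frac{y^2}{4\theta^2},\ \frac{\kappa}{8\theta^3}\Big\}\ge\frac{2500}T.$$
Lemma A3 with $n=T-3$ then succeeds with probability at least $1/2$. Thus $G_T\ge\theta/2$. ∎

**Proof of Proposition 4.** Suppose $\mathbf 1_\omega\in\mathcal F$. Rebuilding then preserves the probability of $\omega$, so its reciprocal is a supermartingale in state $\omega$. By Markov's inequality, the final belief assigns at most $\hat\mu_\omega/2$ to $\omega$ with probability at most $1/2$ in that state. Full manipulation fails.

Conversely, suppose $\mathcal F$ contains no such indicator. Adding a vector of $\mathcal F^\perp$ to a posterior does not change the rebuilt belief. The plan has three steps.

*Step 1.* For each pair $\omega\ne\omega'$, at most one function of the form $\mathbf 1_\omega-t\mathbf 1_{\omega'}$ lies in $\mathcal F$. Split $\hat\mu$ into two full-support posteriors under which none of these finitely many functions has mean zero. A generic small symmetric split does this. The rebuilt belief $\nu$ has the same property. Hence the function $\mathbf 1_\omega/\nu_\omega-\mathbf 1_{\omega'}/\nu_{\omega'}$, which has mean zero under $\nu$, lies outside $\mathcal F$ for every pair. For a generic small $h\in\mathcal F^\perp$, the ratios $h_\omega/\nu_\omega$ are therefore distinct.

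*Step 2.* Repeat the signal with pieces $(\nu\pm h)/2$ for $N$ rounds. The receiver's belief stays at $\nu$. In state $\omega$, the messages are independent and $+$ has probability $(1+h_\omega/\nu_\omega)/2$. By Hoeffding's inequality, the frequency of $+$ identifies the state with error exponentially small in $N$.

*Step 3.* Suppose the frequency indicates $\omega$, and let $g=\nu^\omega-\nu$. Choose $\delta>0$ so that $\nu+tg$ has full support for all $t\in[-\delta,1]$. Let $\nu(t)$ be the belief rebuilt from it. By continuity, the entries of $\nu(t)$ are at least some $2b>0$ on this interval. Since $\mathbf 1_\omega\notin\mathcal F$, there is $h'\in\mathcal F^\perp$ with $h'_\omega>0$ and $\|h'\|_\infty\le b$.

Start at $t=0$. While $t\in[-\delta,1)$, use the pieces
$$\tfrac12\big(\nu(t)\pm(h'+g/N)\big).$$
For large $N$ they are positive, and they move $t$ to $t\pm1/N$. In state $\omega$, the upward probability is at least $1/2+h'_\omega/4$ for large $N$. By comparison with a biased random walk, the probability of falling below $-\delta$ is exponentially small in $N$. By Hoeffding's inequality, so is the probability of not having stopped after $\lceil4N/h'_\omega\rceil$ steps. Outside these events the belief ends at $\nu(1)=\widehat{\nu^\omega}$. Taking $N$ proportional to $T$ completes the proof. ∎

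**Proof of Proposition 5.** (i) Use the signal of Lemma 1 with $\theta=1$ for $T-1$ rounds. If some round would give $q\ge1/2$, finish as in Proposition 1 and obtain $1>V^*$. Otherwise, after $T-1$ silences, $q<1/2$ and $1-p\le2^{1-T}(1-p_0)$. The assumption on $c$ says that $\hat\mu_{01}<2^{T-1}\mu_{01}$. Thus
$$q=\frac{pq_0}{p_0}\ge\frac{q_0-2^{1-T}\hat\mu_{01}}{p_0}>\frac{\mu_{11}}{p_0}.$$
In the last round, recommend action 1 with probability 1 in $\omega_{11}$, with probability $q/(1-q)>\mu_{11}/\mu_{10}$ in $\omega_{10}$, and never otherwise. The receiver obeys, and the sender gets more than $1-\mu_{10}+\mu_{11}=V^*$.

The two players' payoffs sum to 1 in $\omega_{01}$ and $\omega_{10}$, and to at most 2 in the other states. Their expected sum is therefore at most $1+\mu_{00}+\mu_{11}=V^*+U^*$. This gives the claim about the receiver.

(ii) Apply Proposition 4 with $\mathcal F$ spanned by the functions of one dimension, and with targets at which the receiver strictly prefers the sender's action. This gives $V_T\to1$. If a plan gives the sender $V$, the action matches $\sigma$ with probability $V$. The receiver's payoff is then within $1-V$ of $\mu_{00}+\mu_{11}=U^*-(\mu_{10}-\mu_{11})^+$. ∎
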